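\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\oE}{\overline{E}}
\newcommand{\oP}{\overline{P}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\begin{center}
\textbf{\large Efficient Three-Stage and Four-Stage Adaptive Tests of Arbitrary Composite Hypotheses}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{\small Abstract:} {\small In exponential families, three-stage tests are known to match the expected sample size of fully sequential tests to first order. We extend this to arbitrary hypotheses about i.i.d.\ observations on an arbitrary sample space, at all distributions simultaneously and for all moments of the sample size. The result also holds for dependent data with any prescribed mixing rate. With no mixing rate, four stages suffice at every stationary ergodic law and three in general do not. For i.i.d.\ data with no bound on the sample size, hypotheses that can be tested in $k$ stages can be tested efficiently in $k+2$ stages, and $k+2$ cannot be lowered for any $k$.}

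\bigskip

\noindent{\small\textbf{Keywords.} E-variable; Internal pilot; Multistage test; Nonparametric hypotheses; Sample size re-estimation; Stationary ergodic process}

\noindent{\small\textbf{Subject Classifications.} 62L10; 62G10; 62M07}

\section{\large INTRODUCTION}\label{sec:intro}

\noindent A trial that can afford only a few interim analyses has to use them to predict how much more data it will need. It is natural to ask how many analyses are required for such a trial to be as economical as one that is monitored continuously. Lorden (1983) showed that in a one-parameter exponential family three stages are asymptotically enough and two are not. Bartroff (2006) treated the $t$-test, and Bartroff and Lai (2008a, 2008b) developed three-stage generalized likelihood ratio (GLR) tests of $H_0:u(\theta)\le u_0$ versus $H_1:u(\theta)\ge u_1$ in multiparameter exponential families.

Our starting point is Theorem~4.1 of Bartroff and Lai (2008b). It assumes that $u$ is smooth and that the Kullback-Leibler number $I(\theta,\lambda)$ satisfies a monotonicity condition in $u(\lambda)$. It also assumes that the error probabilities $\alpha_0,\alpha_1$ tend to $0$ with $\log\alpha_0\sim\log\alpha_1$, and that the pilot size $m$ and the maximum sample size $M$ are asymptotically proportional to $|\log\alpha_0|$. The conclusion is that the sample size $N$ of their test satisfies
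\begin{equation}\label{eq:BL}
E_\theta N\sim m\vee\Big\{M\wedge\frac{|\log\alpha_0|}{\max_{j}\inf_{\lambda:u(\lambda)=u_j}I(\theta,\lambda)}\Big\},
\end{equation}
and that no test taking between $m$ and $M$ observations does better. The lower bound comes from Hoeffding (1960), and the upper bound from substituting the pilot maximum likelihood estimate into (\ref{eq:BL}).

The other efficiency results for multistage tests known to us concern simple or parametric hypotheses. Bartroff (2007) obtained second-order Bayes optimality for simple hypotheses. Xing and Fellouris (2022a, 2022b) allowed very unequal error probabilities and, under large deviation conditions, dependent data; their tests are efficient at two specified distributions. Jin et al.\ (2023) studied batched identification of the best of several one-parameter populations.

Fully sequential theory has recently become much more general. Ram and Ramdas (2026a) identified the best rate at which evidence can accumulate against an arbitrary i.i.d.\ hypothesis, and showed that it can be smaller than the infimum of the Kullback-Leibler numbers. Ramdas (2026) and Degenne and Serr\'e (2026) proved that this rate determines the smallest expected sample size of one-sided sequential tests, and studied when one procedure attains it over a whole model. Sethi et al.\ (2026) obtained optimal sequential tests of composite hypotheses about Markov chains. These sequential procedures have no bound on the number of analyses.

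This paper determines how many stages are needed at that level of generality, and for dependent data as well. There are three results.

\begin{enumerate}
\item \emph{Three stages suffice for arbitrary i.i.d.\ hypotheses} (Theorem~4.1 and Corollary~4.1). No parametrization, domination, convexity or topology is assumed. In the regime of (\ref{eq:BL}), given any sequence of sequential tests, we construct three-stage tests with asymptotically the same error bounds that do at least as well at every distribution and for every moment of the sample size. The same is true for a large class of hypotheses about dependent data, at all laws that mix at a prescribed, arbitrarily slow, rate.

\item \emph{For stationary ergodic data the right number is four} (Theorems~4.2 and~4.3). The ergodic theorem has no rate of convergence, so the uncertainty adjustment of the second-stage size cannot be calibrated, and there are problems in which every three-stage test is inefficient. A smoothed pilot estimate followed by a short corrective stage restores efficiency at all stationary ergodic laws.

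\item \emph{Without a maximum sample size, efficiency costs two extra stages} (Theorem~4.4). If i.i.d.\ hypotheses admit some $k$-stage test, they admit an efficient $(k+2)$-stage test. For every $k$ there is an example in which $k+1$ stages do not suffice.
\end{enumerate}

Section~\ref{sec:design} describes the tests. Section~\ref{sec:examples} evaluates their limiting sample size in several models, recovering (\ref{eq:BL}) as a special case. The theorems are stated and proved in Section~\ref{sec:theory}, and Section~\ref{sec:discussion} discusses their scope.

\section{\large EFFICIENT ADAPTIVE DESIGN WITHOUT A LIKELIHOOD}\label{sec:design}

\subsection{Hypotheses, Scores and Information Numbers}\label{sec:scores}

Let $X_1,X_2,\ldots$ be the coordinates of $\cX^\infty$, where $\cX$ is any measurable space. For $j=0,1$, the hypothesis $H_j$ states that the law of the sequence lies in a nonempty set $\cP_j$. Write $\oE_j$ and $\oP_j$ for the suprema of expectation and probability over $\cP_j$. Functions on $\cX^n$ are evaluated at $(X_1,\ldots,X_n)$ unless other arguments are shown. Our only assumption on the hypotheses is that
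\begin{equation}\label{eq:sub}
\oE_j\{f(X_1,\ldots,X_n)f'(X_{n+1},\ldots,X_{n+k})\}\le(\oE_jf)(\oE_jf')
\end{equation}
for all $n,k$ and all bounded measurable $f,f'\ge0$.

Condition (\ref{eq:sub}) holds for \emph{every} set of i.i.d.\ laws. It also holds if the conditional law of the future given the past again belongs to $\cP_j$. Conditioning on the state at time $n$ shows that it holds for any family of time-homogeneous Markov or hidden Markov models with unspecified initial state. A condition of this kind is used by Fang, Fawzi and Fawzi (2024) in quantum hypothesis testing.

A test consists of a stopping time $T$ and, when $T<\infty$, the rejection of exactly one hypothesis. It may use a random variable $U$ independent of the data. It is a \emph{$k$-stage test} if $T=n_k$, where $n_1\le\cdots\le n_k$ are finite, $n_1$ is determined by $U$, and $n_{i+1}$ is determined by $U,X_1,\ldots,X_{n_i}$. Let $\cC$ be the class of tests with $\oP_j\{\mbox{Reject }H_j\}\le\alpha_j$ for $j=0,1$, and put $L_j=|\log\alpha_j|$.

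We need to keep track of which events a test uses. A \emph{system} $\cA=(\cA_n)_{n\ge1}$ consists of algebras $\cA_n$ of measurable subsets of $\cX^n$ such that $A\times A'\in\cA_{n+k}$ whenever $A\in\cA_n$ and $A'\in\cA_k$. The \emph{full} system contains all measurable sets. Any countable family of sets $A$ lies in a countable system, namely the one generated by the sets $\cX^r\times A\times\cX^s$. A test is \emph{$\cA$-measurable} if
\[
\big\{x\in\cX^n: P(T\le n,\ \mbox{Reject }H_j\mid x)>1/q\big\}\in\cA_n
\]
for $j=0,1$ and all integers $n,q\ge1$, the probability being taken over $U$. Thus every test is measurable for the full system, and every sequence of tests is measurable for some countable system.

Fix a system $\cA$. A \emph{score} of length $k$ against $H_j$ is a function $g$ on $\cX^k$ that takes finitely many real values, has its level sets in $\cA_k$, and satisfies $\oE_je^g\le1$. In current terminology $e^g$ is an e-variable. For a stationary law $Q$, which need not belong to either hypothesis, put $\mu_g=E_Qg/k$ and
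\begin{equation}\label{eq:info}
I_j(Q)=\sup_g\mu_g\in[0,\infty],\qquad
\nu(Q)=m\vee\Big\{M\wedge\min_{j=0,1}\frac{L_j}{I_j(Q)}\Big\}.
\end{equation}
The supremum is over scores of all lengths against $H_j$, and $m\le M$ are the pilot and maximum sample sizes. We set $c/0=\infty$ and $c/\infty=0$ for $c>0$. For the full system we write $I_j^*(Q)$ and $\nu^*(Q)$. In the i.i.d.\ case $I_j^*$ is the rate introduced by Ram and Ramdas (2026a).

A score $g$ of length $k$ is applied to $n$ observations through
\[
S_g(n)=k^{-1}\sum_{t=0}^{n-k}g(X_{t+1},\ldots,X_{t+k}),
\]
an empty sum being $0$. Then $S_g(n)$ is itself a score, of length $n$. Indeed, the terms with $t$ in one residue class modulo $k$ involve disjoint blocks, so by (\ref{eq:sub}) the exponential of their sum has upper expectation at most $1$. Since $S_g(n)$ is the average of these $k$ sums, convexity gives $\oE_je^{S_g(n)}\le1$. If $Q$ is stationary and ergodic, then $S_g(n)/n\to\mu_g$ almost surely and in $L^1(Q)$ by the ergodic theorem.

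\subsection{An Adaptive 3-Stage Test}\label{sec:three}

Let $\cA$ be countable. List the rational-valued scores against $H_j$ in a sequence that begins with the zero score of length $1$. Rounding down shows that these scores suffice in (\ref{eq:info}). Given $w\ge1$, let $\cG_j$ consist of the listed scores whose position in the list, length and maximum absolute value are all at most $w$. In place of the GLR statistic we use
\[
W_j(n)=\max_{g\in\cG_j}S_g(n)\ge0,
\]
which satisfies $\oE_je^{W_j(n)}\le w$. Let $W_j(u,s)$ denote $W_j(s)$ computed from $X_{u+1},\ldots,X_{u+s}$. For $0<\eps<1$ define the thresholds
\[
b_j=L_j+\log(w^2M^2/\eps).
\]
Let $C_j(n)\in\cA_n$ be the event that $W_j(u)+W_j(u,s)\ge b_j$ for some $u\ge1$ and $s\ge0$ with $u+s\le n$. By (\ref{eq:sub}) and Markov's inequality,
\begin{equation}\label{eq:cross}
\oP_j(C_j(M))\le M^2w^2e^{-b_j}=\eps\alpha_j .
\end{equation}

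The three-stage test has $n_1=m$, $n_3=M$ and
\begin{equation}\label{eq:n2}
n_2=m\vee\Big\{M\wedge\Big\lceil\min_j\frac{b_j}{(\widehat I_j-1/w)^+}\Big\rceil\Big\},\qquad\widehat I_j=W_j(m)/m .
\end{equation}
At a stage with $n_i<M$ it stops and rejects $H_j$ if $W_j(n_i)\ge b_j$, taking $j=0$ if both boundaries are crossed. On reaching $M$ observations it applies a fixed sample size test $\phi$, called the terminal test. The pattern of a pilot, an inflated estimate of the required sample size and a fallback to $M$ is that of Lorden (1983) and Bartroff and Lai (2008a, 2008b). Here the pilot selects a score instead of estimating a parameter.

The sample size does not depend on $\phi$. By (\ref{eq:cross}),
\begin{equation}\label{eq:error}
\oP_j\{\mbox{Reject }H_j\}\le\eps\alpha_j+\oP_j\{\phi\mbox{ rejects }H_j\}.
\end{equation}
Hence the test belongs to $\cC$ if $\phi$ has error probabilities at most $(1-\eps)\alpha_j$. If we know only that $\cC$ contains some test with $T\le M$, we may use that test as $\phi$. The error probabilities are then at most $(1+\eps)\alpha_j$, and $\eps$ will be allowed to tend to $0$.

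\subsection{A 4-Stage Test with a Smoothed Pilot Estimate}\label{sec:four}

The four-stage test does not inflate the second stage. Let $h=\lfloor m/2\rfloor\ge1$ and define
\begin{equation}\label{eq:smooth}
Z_u=m\vee\Big\{M\wedge\min_j\frac{hb_j}{W_j(u,h)}\Big\},\qquad
\overline Z=\frac1h\sum_{u=0}^{h-1}Z_u .
\end{equation}
Each $Z_u$ in this average estimates $\nu(Q)$ from a window of the pilot sample. Take $n_1=m$ and $n_2=\lceil\overline Z\rceil$, and use the stopping rule of Section~\ref{sec:three} at these two stages. The third stage is sized by the fraction of the evidence still missing:
\begin{equation}\label{eq:n3}
\Delta=\min_j\{1-W_j(n_2)/b_j\}^+,\qquad s=\lceil(M+M^2\Delta)^{1/2}\rceil,\qquad n_3=M\wedge(n_2+s).
\end{equation}
If $n_3<M$ and $W_j(n_2)+W_j(n_2,s)\ge b_j$, the test stops and rejects $H_j$. Otherwise it continues to $n_4=M$ and applies $\phi$. The bound (\ref{eq:error}) holds for this test too.

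The averaging in (\ref{eq:smooth}) makes $n_2$ insensitive to a shift of the time origin. We shall see that this prevents the third stage from starting preferentially at an atypical stretch of the data.

\section{\large APPLICATIONS AND EXAMPLES}\label{sec:examples}

Section~\ref{sec:theory} shows that $\nu^*(Q)$ is an asymptotic lower bound for all tests in $\cC$ with $T\ge m$, and that the tests above attain $\nu(Q)$. They are therefore efficient throughout a model $\cQ$ whenever the countable system satisfies
\begin{equation}\label{eq:rich}
I_j(Q)=I_j^*(Q)\quad\mbox{for all $Q\in\cQ$ and $j=0,1$.}
\end{equation}
We now verify (\ref{eq:rich}) and compute $I_j^*$ in some standard models. Two elementary bounds are used. First, the variational formula for relative entropy gives
\begin{equation}\label{eq:upperKL}
E_Qg\le\KL(Q|_k\,\|\,P|_k)
\end{equation}
for every score $g$ of length $k$ against $H_j$ and every $P\in\cP_j$, where $Q|_k$ is the law of $(X_1,\ldots,X_k)$. Second, for measurable $A_n\subset\cX^n$,
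\begin{equation}\label{eq:lowerKL}
Q(A_n)\to1\ \mbox{ and }\ \oP_j(A_n)\le e^{-n\gamma}\quad\mbox{imply}\quad I_j^*(Q)\ge\gamma,
\end{equation}
because $n\gamma1_{A_n}-\log2$ is then a score.

\subsection{Dominated Models and Exponential Families}\label{sec:expfam}

Suppose that the $\sigma$-field of $\cX$ is countably generated and that, for each $k$, the laws $Q|_k$ with $Q\in\cQ$ are dominated by a $\sigma$-finite measure. Then (\ref{eq:rich}) holds for some countable system, whatever the hypotheses. Indeed, these laws form a separable metric space under total variation, on which each $E_Qg$ is continuous. By Lindel\"of's theorem, a supremum of continuous functions on a separable metric space is the supremum of countably many of them. Take the system generated by the level sets of the scores so obtained for all $j$ and $k$. The corresponding fact for fully sequential procedures in dominated i.i.d.\ models appears in Degenne and Serr\'e (2026, Section~5).

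Now let $f_\theta(x)=\exp\{\theta'x-\psi(\theta)\}$ be a minimal exponential family. Let $H_j$ be $\theta\in\Theta_j$, where $\Theta_j$ is \emph{any} nonempty subset of the natural parameter space. At every interior point $\theta$ of that space,
\begin{equation}\label{eq:expfam}
I_j^*(P_\theta)=\inf_{\lambda\in\Theta_j}I(\theta,\lambda).
\end{equation}
One inequality is (\ref{eq:upperKL}). For the other, $I(\theta,\cdot)$ is convex, vanishes at $\theta$ and is bounded away from $0$ on a small sphere around $\theta$. Hence $|\lambda-\theta|\le C\{1+I(\theta,\lambda)\}$ for some $C=C(\theta)$. For $A_n=\{|\overline X_n-\nabla\psi(\theta)|\le\delta\}$, a change of measure gives
\[
P_\lambda(A_n)\le e^{-n\{I(\theta,\lambda)-\delta|\lambda-\theta|\}}\le e^{-n\{(1-C\delta)I(\theta,\lambda)-C\delta\}}.
\]
Apply (\ref{eq:lowerKL}) and let $\delta\to0$. Bartroff and Lai use their monotonicity condition to reduce the infima in (\ref{eq:expfam}) to the surfaces $u(\lambda)=u_j$, after which $\nu^*(P_\theta)$ becomes the right side of (\ref{eq:BL}).

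\subsection{Nonparametric Hypotheses}

Let $\cX$ be Polish and let $\cQ$ be the set of all i.i.d.\ laws, identified with their marginals. If $\cP_0$ and $\cP_1$ are weakly compact subsets of $\cQ$, then (\ref{eq:rich}) holds for a countable system and
\[
I_j^*(Q)=\inf_{P\in\cP_j}\KL(Q\|P).
\]
This identity is due to Ram and Ramdas (2026a); see also Ram and Ramdas (2026b). We include a short argument because it also yields (\ref{eq:rich}).

Let $\gamma<\inf_P\KL(Q\|P)$. For each $P\in\cP_j$, the Donsker-Varadhan formula (Dembo and Zeitouni, 1998, Lemma~6.2.13) provides a bounded continuous $f$ with $E_Qf>\gamma$ and $E_Pe^f<1$. The last inequality is an open condition on $P$, so finitely many such functions $f_i$ serve for all of $\cP_j$. Then $g=\min_i\sum_{t\le k}f_i(X_t)$ is bounded and continuous, $\oE_je^g\le1$, and $E_Qg/k>\gamma$ for large $k$ by the law of large numbers. Since $E_Qg$ is weakly continuous in $Q$, Lindel\"of's theorem again reduces the supremum over such $g$ to a countable one. Round these functions down to multiples of $1/q$, $q\ge1$, and take the system generated by their level sets. Together with (\ref{eq:upperKL}), this proves both claims.

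For example, let the responses take values in $[0,1]$, with mean at most $u_0$ under $H_0$ and at least $u_1>u_0$ under $H_1$. With $\eps=1/2$, Hoeffding's (1963) inequality supplies a terminal test once $M\ge2(L_0\vee L_1+\log2)/(u_1-u_0)^2$. One three-stage design is then efficient at every distribution on $[0,1]$.

\subsection{Markov-Dependent Observations}

If $\cX$ is finite, the full system is countable and (\ref{eq:rich}) is automatic. Let $H_j$ state that the data form a Markov chain with an arbitrary initial law and a transition matrix in an arbitrary set $\Theta_j$. Let $Q$ be a stationary irreducible aperiodic chain with matrix $q$, stationary law $\pi$ and entropy rate $\mathcal H$. Then
\[
I_j^*(Q)=\inf_{p\in\Theta_j}K(p),\qquad K(p)=\sum_{x,y}\pi(x)q(x,y)\log\frac{q(x,y)}{p(x,y)} .
\]
The upper bound is (\ref{eq:upperKL}) with initial law $\pi$. For the lower bound, let $A_n$ consist of the words that have $Q$-probability at least $e^{-n(\mathcal H+\delta)}$ and contain each transition $(x,y)$ at least $(1-\delta)n\pi(x)q(x,y)$ times. Then $Q(A_n)\to1$. There are at most $e^{n(\mathcal H+\delta)}$ such words, each of probability at most $e^{-n(1-\delta)\{\mathcal H+K(p)\}}$ under $p$. Apply (\ref{eq:lowerKL}) and let $\delta\to0$.

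\subsection{A Normal Mean with Unrestricted Variance}

Let the $X_i$ be i.i.d.\ $N(\mu,\sigma^2)$ with $\sigma>0$ unknown, and consider $\mu\le0$ versus $\mu\ge\delta>0$. No bounded sample size makes both error probabilities uniformly small (Dantzig, 1940), but Stein's (1945) two-stage test does so with finite expected sample size. Theorem~4.4 and (\ref{eq:expfam}) give a four-stage test whose error probabilities are at most $\alpha$ for every $\sigma$, and which attains, at every $(\mu,\sigma)$, the optimal value
\[
E_{\mu,\sigma}N\sim\frac{2|\log\alpha|}{\log\big(1+\{\mu\vee(\delta-\mu)\}^2/\sigma^2\big)} .
\]

\section{\large ASYMPTOTIC THEORY AND THE NUMBER OF STAGES}\label{sec:theory}

Fix a sequence $v_n\to0$ with $\inf_nnv_n>0$. It may decrease as slowly as we like. A stationary law $Q$ \emph{has rate $v$} if there is a constant $C_Q$ such that
\begin{equation}\label{eq:rate}
\mathrm{Var}_Q\Big\{n^{-1}\sum_{t=0}^{n-1}f(X_{t+1},\ldots,X_{t+k})\Big\}\le C_Qkv_n
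\end{equation}
for all $n,k$ and all measurable $f$ with $|f|\le1$. Such a law is ergodic. If $Q$ has strong mixing coefficients $a(i)$, the variance in (\ref{eq:rate}) is at most $\{2k+8\sum_{i\le n}a(i)\}/n$. Hence every i.i.d.\ law has rate $v$, and so does every stationary law with $n^{-1}\sum_{i\le n}a(i)=O(v_n)$.

The hypotheses, the system and the lists of scores are held fixed. Limits are taken along a sequence of designs for which, with $\ell=\lfloor\sqrt m\rfloor$,
\begin{equation}\label{eq:regime}
\begin{gathered}
\alpha_0+\alpha_1\to0,\qquad m\to\infty,\qquad\log(M/\eps)=o(m),\\
w\to\infty,\qquad w^8\le\min\{1/v_\ell,\ m/\log M,\ \log M\}.
\end{gathered}
\end{equation}
Given the first line, the second can always be arranged. Note that $b_j=L_j+o(m)$. For some results we also assume
\begin{equation}\label{eq:bounded}
L_0+L_1+M=O(m),
\end{equation}
which holds in the setting of (\ref{eq:BL}).

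We twice use the maximal ergodic inequality: if $Y_1,Y_2,\ldots$ is stationary and nonnegative, then $P\{\sup_RR^{-1}\sum_{r\le R}Y_r>y\}\le EY_1/y$. See Walters (1982) for this and the other facts from ergodic theory used below.

Our first lemma takes the place of Hoeffding's lower bound. For i.i.d.\ data and the full system, it is essentially the converse half of the Stein lemma of Ram and Ramdas (2026a, Theorem~3.8) and Degenne and Serr\'e (2026). We need it for ergodic laws and for every system. The proof merges a nearly optimal score with a supposedly better event, a device related to one in Hayashi and Yamasaki (2024).

\bigskip

\noindent\textbf{Lemma~4.1.} \emph{Let $\cA$ be any system, let $Q$ be stationary and ergodic, and fix $j$ and $0<\delta<1$. Consider a sequence of triples $(n,c,A)$ with $c\to\infty$, $nI_j(Q)\le(1-\delta)c$, $A\in\cA_n$ and $\oP_j(A)\le e^{-c}$. Then $Q(A)\to0$.}

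\medskip

\noindent\textit{Proof.} Write $I=I_j(Q)$, which is finite. Let $g$ be a score against $H_j$ and put $S=S_g(n)$. The function
\[
\widetilde g=S+(c-S)^+1_A-\log2
\]
is a score of length $n$, since $2e^{\widetilde g}\le e^S+e^c1_A$. Therefore $E_Q\widetilde g\le nI$. Because $n\mu_g\le nI\le(1-\delta)c$, we have $(c-S)^+\ge\delta c-|S-n\mu_g|$. It follows that
\[
\delta c\,Q(A)\le n(I-\mu_g)+2E_Q|S_g(n)-n\mu_g|+\log2 .
\]
If $I=0$, take $g=0$. If $I>0$, then $n\le c/I$, so the middle term is $o(c)$ by the ergodic theorem. Thus $\limsup Q(A)\le(I-\mu_g)/(\delta I)$, and we let $\mu_g\uparrow I$. \qed

\bigskip

\noindent\textbf{Theorem~4.1.} \emph{Assume (\ref{eq:sub}) and (\ref{eq:regime}).}

\emph{(i) Let $\cA$ be any system, and let $T\ge m$ be the sample size of an $\cA$-measurable test in $\cC$. For every stationary ergodic $Q$ and every $0<\delta<1$,}
\begin{equation}\label{eq:lower}
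Q\{T\le(1-\delta)\nu(Q)\}\to0 .
\end{equation}
\emph{In particular, every test in $\cC$ with $T\ge m$ satisfies $E_QT^p\ge(1+o(1))\nu^*(Q)^p$ for all $p>0$.}

\emph{(ii) Let $\cA$ be countable, and let $N$ be the sample size of the three-stage test of Section~\ref{sec:three}. Let $Q$ have rate $v$, and suppose for each $j$ that $I_j(Q)<\infty$ or $L_j=O(m)$. Then $N/\nu(Q)\to1$ in $Q$-probability. If in addition $Q$ is i.i.d.\ or $M=O(m)$, then}
\begin{equation}\label{eq:moments}
E_QN^p\sim\nu(Q)^p\quad\mbox{for every }p>0 .
\end{equation}

\noindent\textit{Proof.} We omit $Q$ from $I_j(Q)$ and $\nu(Q)$.

(i) We first show, without using $T\ge m$, that
\begin{equation}\label{eq:early}
Q\{T\le n\}\to0\quad\mbox{whenever}\quad nI_j\le(1-\delta)L_j\ \mbox{ for }j=0,1 .
\end{equation}
Let $\varphi_j$ be the probability, given $X_1,\ldots,X_n$, that $T\le n$ and $H_j$ is rejected. Put $q=\lceil L_j\rceil$ and $A=\{\varphi_j>1/q\}\in\cA_n$. By Markov's inequality $\oP_j(A)\le e^{-c}$, where $c=L_j-\log q\sim L_j$. Lemma~4.1, with $\delta/2$ in place of $\delta$, gives $E_Q\varphi_j\le Q(A)+1/q\to0$. Summing over $j$ proves (\ref{eq:early}).

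If $(1-\delta)\nu<m$, the probability in (\ref{eq:lower}) is $0$. Otherwise $\nu>m$, so $\nu\le L_j/I_j$ for both $j$, and (\ref{eq:early}) applies with $n=\lfloor(1-\delta)\nu\rfloor$.

We note that (\ref{eq:lower}) also holds for both tests of Section~\ref{sec:design}, whatever $\phi$ is. Indeed, the value of $n$ just used is less than $M$, so stopping by time $n$ implies $C_0(n)\cup C_1(n)$. Lemma~4.1 applies to these events by (\ref{eq:cross}).

(ii) Let $G$ be the event that
\[
|S_g(n)/n-\mu_g|\le1/(2w)\quad\mbox{for all $n\ge m$ and all $g\in\cG_0\cup\cG_1$.}
\]
To bound $Q(G^c)$, fix such a $g$, of length $k$, and put
\[
\xi_t=k^{-1}g(X_{t+1},\ldots,X_{t+k})-\mu_g,\qquad Y_r=\Big|\ell^{-1}\sum_{t=(r-1)\ell}^{r\ell-1}\xi_t\Big| .
\]
Then $S_g(n)-n\mu_g=\sum_{t=0}^{n-k}\xi_t-(k-1)\mu_g$, where $|\xi_t|\le2w$ and $(k-1)|\mu_g|\le w$. Splitting the sum into blocks of length $\ell$ gives, for $n\ge m$,
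\[
|S_g(n)/n-\mu_g|\le\sup_RR^{-1}\sum_{r\le R}Y_r+3w\ell/m .
\]
The last term is eventually at most $1/(4w)$, since $w^8\le\log M=o(m)$. By (\ref{eq:rate}), $E_QY_1\le w(C_Qv_\ell)^{1/2}$. Applying the maximal inequality to each of the at most $2w$ scores, we obtain
\[
Q(G^c)\le8w^3(C_Qv_\ell)^{1/2}\le8C_Q^{1/2}/w\to0 .
\]

If $Q$ is i.i.d., a sharper bound is available. Each residue class of $t$ modulo $k$ contributes at most $n/k$ independent terms $\xi_t$, each ranging over an interval of length $2w/k$. Convexity and Hoeffding's (1963) lemma give $E_Q\exp(y\sum_{t=0}^{n-k}\xi_t)\le\exp(ny^2w^2/2)$ for all real $y$. Hence $Q\{|\sum_{t=0}^{n-k}\xi_t|>n/(4w)\}\le2e^{-n/(32w^4)}$. Eventually $w\le m/(4w)$, so summing over $n\ge m$ and over $g$ yields
\begin{equation}\label{eq:expo}
Q(G^c)\le4w(1+32w^4)e^{-m/(32w^4)}=o(M^{-p})\quad\mbox{for every }p .
\end{equation}
The last step uses $m/w^4\ge(m\log M)^{1/2}$ and $\log M=o(m)$.

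Next we show that $N\le n_2$ on $G$. This is clear if $n_2=M$. If $n_2<M$, then (\ref{eq:n2}) gives $b_j\le n_2(\widehat I_j-1/w)$ for some $j$. Let $g$ attain the maximum defining $W_j(m)$. On $G$,
\[
W_j(n_2)\ge S_g(n_2)\ge n_2\{\mu_g-1/(2w)\}\ge n_2(\widehat I_j-1/w)\ge b_j,
\]
so the test stops by the second stage.

Finally, let $0<\gamma<I_j$. Some listed score against $H_j$ has $\mu_g>\gamma$, and it eventually belongs to $\cG_j$. So eventually $\widehat I_j-1/w\ge\gamma$ on $G$, and
\begin{equation}\label{eq:n2bound}
n_2\le m\vee\{M\wedge\lceil b_j/\gamma\rceil\}\quad\mbox{on }G .
\end{equation}
If $0<I_j<\infty$, take $\gamma=I_j/(1+\delta)$ and recall that $b_j=L_j+o(m)$. If $I_j=\infty$, then $L_j=O(m)$, and a large fixed $\gamma$ makes $b_j/\gamma\le m$. If $I_j=0$, use $n_2\le M$. Taking the smaller of the bounds for $j=0,1$, we find that eventually $N\le(1+2\delta)\nu$ on $G$.

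Together with (\ref{eq:lower}), this proves convergence in probability. If $M=O(m)$, then $N/\nu$ is bounded and (\ref{eq:moments}) follows. If $Q$ is i.i.d., then $N/\nu$ is bounded on $G$ and at most $M$ on $G^c$, so (\ref{eq:moments}) follows from (\ref{eq:expo}). \qed

\bigskip

We now drop the rate assumption. The difficulty is that the third stage of the four-stage test starts at a time chosen from the data, and without mixing the observations after such a time need not have law $Q$. The next lemma shows that they nearly inherit the high-probability properties of $Q$, provided the time changes little under a shift of the origin. The proof is a counting argument of the mass transport type; compare Benjamini et al.\ (1999). Let $\sigma$ be the shift on $\cX^\infty$ and write $X=(X_1,X_2,\ldots)$.

\bigskip

\noindent\textbf{Lemma~4.2.} \emph{Let $Q$ be stationary, let $Z\ge0$ be a bounded measurable function on $\cX^\infty$, and let $B\subset\cX^\infty$ be measurable. Then}
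\[
Q\{\sigma^{\lceil Z\rceil}X\in B\}\le2Q(B)+2E_Q|Z\circ\sigma-Z| .
\]

\noindent\textit{Proof.} For integers $u\ge0$ put $F(u)=u+Z\circ\sigma^u$ and $d_u=|Z\circ\sigma^{u+1}-Z\circ\sigma^u|$. Call $u$ regular if $d_u+\cdots+d_{u+r-1}\le r/2$ for all $r\ge1$. By the maximal inequality, $0$ fails to be regular with probability at most $2E_Qd_0$.

If $u$ is regular, then $F(u+r)-F(u)\ge r/2$, so $\lceil F(u+r)\rceil>\lceil F(u)\rceil$ for all $r\ge2$. Each integer therefore equals $\lceil F(u)\rceil$ for at most two regular $u$. If $K$ is an integer bound for $Z$, it follows that
\[
\sum_{u=0}^{R-1}1\{u\mbox{ regular},\ \sigma^{\lceil F(u)\rceil}X\in B\}\le2\sum_{t=0}^{R+K-1}1\{\sigma^tX\in B\}.
\]
The $u$th term on the left is the term for $u=0$ composed with $\sigma^u$. Taking expectations, dividing by $R$ and letting $R\to\infty$ gives $Q\{0\mbox{ regular},\ \sigma^{\lceil Z\rceil}X\in B\}\le2Q(B)$. \qed

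\bigskip

\noindent\textbf{Theorem~4.2.} \emph{Assume (\ref{eq:sub}), (\ref{eq:regime}) and (\ref{eq:bounded}). Let $\cA$ be countable, and let $N'$ be the sample size of the four-stage test of Section~\ref{sec:four}. For every stationary ergodic $Q$, we have $N'/\nu(Q)\to1$ in $Q$-probability and $E_Q(N')^p\sim\nu(Q)^p$ for all $p>0$.}

\medskip

\noindent\textit{Proof.} The ratio $N'/\nu$ is bounded, and (\ref{eq:lower}) has been shown for $N'$. It remains to prove the matching upper bound in probability. By passing to subsequences we may assume that $m/M\to a>0$ and $L_j/M\to\lambda_j<\infty$. Then $b_j/M\to\lambda_j$. With $J=\{j:I_j>0\}$,
\[
\nu/M\to\tau=a\vee\Big(1\wedge\min_{j\in J}\lambda_j/I_j\Big),
\]
where an empty minimum is $\infty$. Since $N'\le M$, we may assume $\tau<1$. We regard the quantities in (\ref{eq:smooth}) and (\ref{eq:n3}) as defined on every sample path, whether or not the test has already stopped.

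\emph{The pilot estimate.} Since $W_j(h)-\log w$ is a score of length $h$,
\begin{equation}\label{eq:meanW}
E_QW_j(h)\le hI_j+\log w .
\end{equation}
Let $j\in J$. For each $\gamma<I_j$, the ergodic theorem applied to one listed score gives $Q\{W_j(h)\ge\gamma h\}\to1$. Combined with $W_j\ge0$ and (\ref{eq:meanW}), this shows that $W_j(h)/h\to I_j$ in probability, also when $I_j=\infty$. For $j\notin J$, (\ref{eq:meanW}) gives $W_j(h)/b_j\to0$ in probability, because $b_j\ge2\log M$ and $w\le\log M$.

Hence $Z_0/M\to\tau$ in probability and, being bounded, in $L^1$. All the $Z_u$ have the same law, so
\begin{equation}\label{eq:stable}
n_2/M\to\tau\mbox{ in probability},\qquad E_Q|\overline Z\circ\sigma-\overline Z|=h^{-1}E_Q|Z_h-Z_0|\to0 .
\end{equation}

\emph{The second stage.} Since $\tau<1$, some $j\in J$ has $\tau I_j\ge\lambda_j$. For each listed score $g$ against this $H_j$, we have $S_g(n)/n\to\mu_g$ almost surely. As $n_2\ge m\to\infty$, it follows that $W_j(n_2)/M\ge\tau\mu_g+o_P(1)$. Letting $\mu_g\uparrow I_j$ shows that $\Delta\to0$ in probability; if $\lambda_j=0$, any $g$ with $\mu_g>0$ is enough. Consequently $s=o_P(M)$.

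For $j\notin J$, the event $\{\max_{n\le M}W_j(n)>b_j/2\}$ belongs to $\cA_M$ and has $\oP_j$-probability at most $wMe^{-b_j/2}\le e^{-L_j/2}$. Its $Q$-probability tends to $0$ by Lemma~4.1. So, with probability tending to $1$, the minimum defining $\Delta$ is attained at some $j\in J$.

\emph{The third stage.} For each $j\in J$ fix a listed score $g_j$ against $H_j$ with $\mu_j=\mu_{g_j}>0$. Let $B$ be the set of sequences on which $S_{g_j}(n)<n\mu_j/2$ for some $j\in J$ and some $n\ge\sqrt M$. Almost sure convergence gives $Q(B)\to0$. Lemma~4.2 and (\ref{eq:stable}) then give $Q\{\sigma^{n_2}X\in B\}\to0$.

Recall that $s\ge\sqrt M$, $s\ge M\sqrt\Delta$ and $b_j=O(M)$. With probability tending to $1$, therefore,
\[
W_j(n_2,s)\ge s\mu_j/2\ge M\sqrt\Delta\,\mu_j/2\ge\Delta b_j\quad\mbox{for all }j\in J .
\]
For the index $j$ attaining $\Delta$, this gives $W_j(n_2)+W_j(n_2,s)\ge b_j$. Thus, with probability tending to $1$, $N'\le n_2+s=(\tau+o_P(1))M$. \qed

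\bigskip

When (\ref{eq:rich}) holds, Theorems~4.1 and~4.2 give one design that attains the lower bound $\nu^*$ throughout the model. The following consequence needs no such condition.

\bigskip

\noindent\textbf{Corollary~4.1.} \emph{Assume (\ref{eq:sub}), (\ref{eq:bounded}) and $\alpha_0+\alpha_1\to0$. Given any sequence of tests in $\cC$ with $m\le T\le M$, there are three-stage tests, with pilot size $m$, maximum sample size $M$ and error probabilities at most $(1+1/m)\alpha_j$, whose sample size $N$ satisfies}
\[
E_QN^p\le(1+o(1))E_QT^p
\]
\emph{for all $p>0$ and all $Q$ with rate $v$, and in particular for all i.i.d.\ $Q$. Four-stage tests achieve the same for all stationary ergodic $Q$. Both can be taken in $\cC$ if some test based on $M$ observations has error probabilities at most $(1-1/m)\alpha_j$.}

\medskip

\noindent\textit{Proof.} Choose a countable system for which all the given tests are measurable. Take $\eps=1/m$, and let $\phi$ be the given test or, for the last assertion, the test with the smaller error probabilities. Apply (\ref{eq:error}), (\ref{eq:lower}), (\ref{eq:moments}) and Theorem~4.2. \qed

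\bigskip

In general the design has to depend on the competitor, because no sequence of tests need attain $\nu^*$ everywhere. For example, let each observation be a Bernoulli variable together with a constant label $y\in[0,1]$. Under $H_0$ the success probability is $1/4$ and $y$ lies in a non-Borel set $D$. Under $H_1$ it is $3/4$ and $y$ is arbitrary. Take $L_0=L_1=m$ and $M=8m$. Under $H_1$ we have $I_1^*=0$, while $I_0^*=\infty$ if $y\notin D$ and $I_0^*\le\frac12\log3$ if $y\in D$. So $\nu^*=m$ off $D$ and $\nu^*>1.8m$ on $D$, whereas $\limsup ET/m$ is a Borel function of $y$. Undominated models are examined further in Degenne and Serr\'e (2026, Section~5.3).

We next show that the fourth stage in Theorem~4.2 cannot be removed. Let $\cX=\{0,1,2\}$. Let $H_0$ consist of the i.i.d.\ law $P_0$ that gives these symbols probabilities $3/16$, $1/16$ and $3/4$. Let $H_1$ consist of all laws with $P(X_t=2\mid X_1,\ldots,X_{t-1})\le1/4$ for every $t$. Both hypotheses satisfy (\ref{eq:sub}). Take
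\[
\alpha_0=\alpha_1=e^{-L},\qquad m=L/4,\qquad M=8L,\qquad L=4,8,12,\ldots .
\]
The test that compares the number of $2$'s with $M/2$ has error probabilities at most $(3/4)^{M/2}=o(e^{-L})$, by Chernoff's bound. The full system is countable. So, for large $L$, Theorem~4.2 provides four-stage tests in $\cC$ with $E_QN'\sim\nu^*(Q)$ for every stationary ergodic $Q$.

\bigskip

\noindent\textbf{Theorem~4.3.} \emph{In this problem, for every sequence of three-stage tests in $\cC$ with $T\ge m$, whatever their first-stage sizes, there is a stationary ergodic $Q\in\cP_1$ such that $\limsup E_QT/\nu^*(Q)>1$.}

\medskip

\noindent\textit{Proof.} Suppose not. Then (\ref{eq:lower}) implies that
\begin{equation}\label{eq:contra}
T/\nu^*(Q)\to1\mbox{ in probability, for every stationary ergodic }Q\in\cP_1 .
\end{equation}
We contradict this by adding rare runs of zeros on ever longer scales, in the spirit of constructions of slow convergence in the ergodic theorem (Krengel, 1978).

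Let $Q$ be a stationary ergodic law on $\{0,1\}^\infty$ with zero entropy, and put $z=Q\{X_1=0\}$. Then $Q\in\cP_1$, so $I_1^*(Q)=0$ by (\ref{eq:upperKL}). Against the simple hypothesis $H_0$, the supremum of $E_Qg$ over scores of length $k$ equals the right side of (\ref{eq:upperKL}). Hence
\[
I_0^*(Q)=d(z):=\log16-z\log3,\qquad\nu^*(Q)=L/d(z).
\]
The constant sequence of ones has $\nu^*<0.37L$. Since $n_1\le T$ and $n_1$ depends only on $U$, (\ref{eq:contra}) shows that $P\{n_1\le0.38L\}\to1$.

Next let $L/4\le n\le L/2$ and $x\in\{0,1\}^n$. The event $\{n_2\le n,\ T\le L/2\}$ is determined by $U$ and $X_1,\ldots,X_n$. Let $q(x)$ be its probability when these observations equal $x$. Let $P_1\in\cP_1$ produce $x$ and then i.i.d.\ symbols with probabilities $1/2$, $1/4$, $1/4$. Every word $y$ of length $L/2-n\le n$ satisfies $P_1(xy)\ge3^{-n}P_0(y)\ge P_0(xy)$. On the event in question the test rejects one of the hypotheses by time $L/2$. Adding its error probabilities under $P_0$ and $P_1$ therefore gives
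\begin{equation}\label{eq:word}
q(x)P_0(x)\le2e^{-L}.
\end{equation}

Put $\eta_r=2^{-r}/1000$. We choose values $L^{(r)}$ of $L$ inductively, with $L^{(0)}=1$ and $L^{(r)}\ge L^{(r-1)}/\eta_r$. Let $V^{(0)}$ be the alternating sequence of zeros and ones. For $r\ge1$, let $V^{(r)}$ be a periodic $0$-$1$ sequence whose period is a prime in $[L^{(r)},2L^{(r)}]$ and whose zeros form one run of length $\lfloor\eta_rL^{(r)}\rfloor$ per period. Give these sequences independent uniform phases. For $r\le\infty$, let $X^{(r)}$ be the coordinatewise product of the $V^{(i)}$ with $i\le r$, and let $Q_r$ be its law.

Each $Q_r$ is a factor of the rotation by $(1,1,\ldots)$ on a product of cyclic groups of pairwise coprime orders. It is therefore stationary and ergodic, with zero entropy. Its frequency of zeros $z_r$ lies in $[0.5,0.501]$, so $0.449<1/d(z_r)<0.451$.

Given the earlier choices, we claim that every sufficiently large choice $L=L^{(r)}$ gives
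\begin{equation}\label{eq:claim}
Q_r\{T>L/2\}\ge1/50 .
\end{equation}
Put $n=\lfloor(1+\eta_r/4)L/d(z_{r-1})\rfloor$, which lies in $[0.44L,0.46L]$. Let $F$ be the event that a run of zeros of $V^{(r)}$ lies inside $(0.38L,0.43L]$. For large $L$,
\[
P(F)\ge(0.05L-\eta_rL-2)/(2L)\ge1/45 .
\]
On $F$, the sequences $X^{(r-1)}$ and $X^{(r)}$ agree up to time $L$ outside this run. Run the test on both, with the same $U$. Outside an event of probability $o(1)$, we have $n_1\le0.38L$ and, by (\ref{eq:contra}), $T\le n$ for $X^{(r-1)}$. On the remaining part of $F$ the two first stages coincide, so $n_2\le n$ for $X^{(r)}$ too.

The period of $X^{(r-1)}$ does not depend on $L$. Its first $n$ symbols thus have $-\log P_0$ equal to $nd(z_{r-1})+O(1)\le L+\eta_rL/4+O(1)$. On $F$, the new run changes at least $0.499\eta_rL-O(1)$ of these symbols from $1$ to $0$, and each change lowers $-\log P_0$ by $\log3$. Since $0.499\log3>1/2$, the first $n$ symbols $x$ of $X^{(r)}$ satisfy
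\[
P_0(x)\ge\exp\{-L+\eta_rL/4-O(1)\}\quad\mbox{on }F .
\]
By (\ref{eq:word}), the probability that $F$ occurs and that $n_2\le n$ and $T\le L/2$ for $X^{(r)}$ is $o(1)$. Hence $Q_r\{T>L/2\}\ge1/45-o(1)$, which proves (\ref{eq:claim}).

The sequences $X^{(\infty)}$ and $X^{(r)}$ differ by time $L^{(r)}$ with probability at most
\[
\sum_{i>r}\frac{\eta_iL^{(i)}+L^{(r)}}{L^{(i)}}\le2\sum_{i>r}\eta_i\le\frac1{1000}.
\]
So $Q_\infty\{T>L/2\}\ge1/60$ at $L=L^{(r)}$ for every $r\ge1$. Since $\nu^*(Q_\infty)<0.451L$, this contradicts (\ref{eq:contra}). \qed

\bigskip

Finally we remove the bounds $m$ and $M$ from the problem. The hypotheses may then admit no fixed sample size test at all, and the terminal test has to be replaced by a multistage one. Part (ii) below extends to every $k$ the phenomenon behind Lorden's (1983) theorem that two stages are not enough.

\bigskip

\noindent\textbf{Theorem~4.4.} \emph{Let $\cP_0$ and $\cP_1$ be sets of i.i.d.\ laws. Suppose that some $k$-stage test, with sample size $T_0$, has both error probabilities at most $1/3$. Let $\alpha_0+\alpha_1\to0$ with $L_0/L_1$ bounded away from $0$ and $\infty$.}

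\emph{(i) For every countable system $\cA$ there are $(k+2)$-stage tests in $\cC$ whose sample size $N$ satisfies}
\[
E_QN\le\min_jL_j/I_j(Q)+o(L_0)
\]
\emph{for every i.i.d.\ $Q$ with $E_QT_0<\infty$ and $\max_jI_j(Q)>0$. For any system $\cA$ and such $Q$, every $\cA$-measurable test in $\cC$ has $E_QT\ge\min_jL_j/I_j(Q)-o(L_0)$.}

\emph{(ii) For every $k\ge1$ there are such hypotheses on a countable space, with $T_0$ bounded under each law in $\cP_0\cup\cP_1$, and two laws in $\cP_1$ with the following property. When $\alpha_0=\alpha_1$, no sequence of $(k+1)$-stage tests in $\cC$ has $E_QT\sim\min_jL_j/I_j^*(Q)$ at both laws, whereas a sequence of $(k+2)$-stage tests does.}

\medskip

\noindent\textit{Proof.} (i) The lower bound follows from (\ref{eq:early}). For the upper bound take $m=\lceil L_0^{1/2}\rceil$, $M=\lceil L_0^2\rceil$, $\eps=1/2$ and $w$ as in (\ref{eq:regime}). Carry out the first two stages of the test in Section~\ref{sec:three}. If no boundary is crossed, run $R=\lceil18(L_0+L_1+1)\rceil$ independent copies of the given test side by side on fresh observations, and follow the majority. This takes $k$ further stages.

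By Hoeffding's inequality the majority is wrong with probability at most $e^{-R/18}\le\alpha_j/2$. With (\ref{eq:cross}), this shows that the test belongs to $\cC$. Let $0<\gamma<I_j(Q)$. By (\ref{eq:n2bound}) and the argument preceding it, eventually $n_2\le m\vee\lceil b_j/\gamma\rceil<M$ on $G$, and a boundary is crossed on $G$. Hence, by (\ref{eq:expo}) and the independence of the fresh observations,
\[
E_QN\le m+\lceil b_j/\gamma\rceil+Q(G^c)(M+R\,E_QT_0)=L_j/\gamma+o(L_0).
\]
Now let $\gamma\uparrow I_j(Q)$.

(ii) Let $\cX$ consist of three letters $\mathsf a,\mathsf b,\mathsf c$ and the pairs $(i,y)$, where $1\le i\le k$ and $y$ is a nonnegative integer. Call $i$ the level of the pair. Put $t_0=1$. For positive integers $t_1,\ldots,t_{k-1}$ and $t_k\in\{0,1\}$, define
\[
P_t(\mathsf a)=\tfrac12,\qquad P_t(\mathsf b)=\tfrac14,\qquad P_t\{(i,t_i)\}=\frac1{8kt_{i-1}}\quad(1\le i\le k),
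\]
and give the remaining mass to $\mathsf c$. Let $\cP_0$ consist of the $P_t$ with $t_k=0$. Let $\cP_1$ consist of the $P_t$ with $t_k=1$ and the point masses $\delta_{\mathsf a}$ and $\delta_{\mathsf b}$.

These hypotheses have a $k$-stage test. At stage $i$, take $\lceil8k\log(3k)\rceil t_{i-1}$ observations and read $t_i$ from a symbol of level $i$. If no such symbol appears, stop and reject $H_0$. After stage $k$, decide according to $t_k$. Under $P_t$ each stage fails with probability at most $1/(3k)$, and under the point masses the decision is correct.

The point masses have $I_1^*=0$, $I_0^*(\delta_{\mathsf a})=\log2$ and $I_0^*(\delta_{\mathsf b})=\log4$. Part (i) and Section~\ref{sec:expfam} give $(k+2)$-stage tests that are efficient at both. Write $\alpha_0=\alpha_1=2^{-K}$, and suppose that a sequence of $(k+1)$-stage tests is also efficient at both. By (\ref{eq:early}), $T/K$ then tends in probability to $1$ under $\delta_{\mathsf a}$ and to $1/2$ under $\delta_{\mathsf b}$.

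Let $E_1$ be the event that $U$ is such that $n_1\le0.6K$, and $T\le1.1K$ on the sequence $\mathsf{aaa}\cdots$. Then $P(E_1)\to1$. Let $E_2$ be the event that the first $\lceil0.6K\rceil$ observations equal $\mathsf a$ and the next $\lceil0.5K\rceil$ lie in $\{\mathsf a,\mathsf b\}$. Its probability is the same under all $P_t$, and is at least $\frac382^{-0.81K}$. Fix $K$ so large that $\pi=P(E_1\cap E_2)>4\cdot2^{-K}$. On $E_1\cap E_2$ we have $n_2\le1.1K$, so the first two stages contain only letters.

Couple all the $P_t$ by generating each observation from a uniform variable. Fixed intervals produce $\mathsf a$ and $\mathsf b$, and level $i$ has its own interval of length $1/(8k)$. The initial fraction $1/t_{i-1}$ of that interval produces $(i,t_i)$, and everything else produces $\mathsf c$. The event $E_1\cap E_2$ then does not depend on $t$. Let $X^{[i]}$ be the sequence obtained by replacing all symbols of level above $i$ by $\mathsf c$. It depends on $t$ only through $t_1,\ldots,t_i$.

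For $i=1,\ldots,k-1$ in turn, let $N_i$ be the value of $n_{i+2}$ when the test is run on $X^{[i-1]}$. This finite random variable does not depend on $t_i,\ldots,t_k$. Choose $t_i$ so large that, with probability at least $1-\pi/(2k)$, no symbol of level $i+1$ occurs among the first $\max(N_1,\ldots,N_i)$ observations. Let $E_3$ be the intersection of these $k-1$ events. It does not depend on $t_k$.

On $E_1\cap E_2\cap E_3$, we claim that for $0\le i\le k-1$ the first $n_{i+2}$ observations contain no symbol of level above $i$. This has been shown for $i=0$. If it holds for $i-1$, the data agree with $X^{[i-1]}$ through stage $i+1$. Then $n_{i+2}=N_i$, and $E_3$ gives the claim for $i$.

Taking $i=k-1$, we see that on this event the test observes no symbol of level $k$. It therefore makes the same decision for $t_k=0$ as for $t_k=1$. The sum of its error probabilities is at least $P(E_1\cap E_2\cap E_3)\ge\pi/2>2\cdot2^{-K}$, a contradiction. \qed

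\section{\large DISCUSSION}\label{sec:discussion}

The efficiency of three-stage designs does not depend on a parametric model, on a consistent parameter estimate, or even on the existence of a uniformly best sequential test. The pilot only has to select a nearly optimal score and give a lower confidence bound for its mean. Such a bound is available under independence or any prescribed mixing rate, and then three stages are enough. For general ergodic data one more stage is both sufficient and, in the worst case, necessary. The last stage of a three-stage test serves only to guarantee a decision. When such a guarantee itself takes $k$ stages, the total becomes $k+2$.

These are first-order results at a fixed law $Q$. They give no rate of convergence, and they concern the tests of Section~\ref{sec:design} and not the GLR test itself. The list of all rational-valued scores is a theoretical device, and the thresholds $b_j$ are conservative. In a regular parametric model with a moderate sample size, the numerically calibrated tests of Bartroff and Lai (2008a, 2008b) remain the practical choice. Choosing short lists of scores and calibrating their thresholds for particular nonparametric problems is left open.

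\section*{\large REFERENCES}

\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bartroff, J. (2006). Efficient three-stage $t$-tests. In \emph{Recent Developments in Nonparametric Inference and Probability}, IMS Lecture Notes--Monograph Series 50.

Bartroff, J. (2007). Asymptotically optimal multistage tests of simple hypotheses. \emph{Annals of Statistics} 35: 2075--2105.

Bartroff, J. and Lai, T. L. (2008a). Efficient adaptive designs with mid-course sample size adjustment in clinical trials. \emph{Statistics in Medicine} 27: 1593--1611.

Bartroff, J. and Lai, T. L. (2008b). Generalized likelihood ratio statistics and uncertainty adjustments in efficient adaptive design of clinical trials. \emph{Sequential Analysis} 27: 254--276. Posted on arXiv in 2011.

Benjamini, I., Lyons, R., Peres, Y. and Schramm, O. (1999). Group-invariant percolation on graphs. \emph{Geometric and Functional Analysis} 9: 29--66.

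Dantzig, G. B. (1940). On the non-existence of tests of ``Student's'' hypothesis having power functions independent of $\sigma$. \emph{Annals of Mathematical Statistics} 11: 186--192.

Degenne, R. and Serr\'e, G. (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.

Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd edition. New York: Springer.

Fang, K., Fawzi, H. and Fawzi, O. (2024). Generalized quantum asymptotic equipartition. arXiv:2411.04035.

Hayashi, M. and Yamasaki, H. (2024). Generalized quantum Stein's lemma and second law of quantum resource theories. arXiv:2408.02722.

Hoeffding, W. (1960). Lower bounds for the expected sample size and the average risk of a sequential procedure. \emph{Annals of Mathematical Statistics} 31: 352--368.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58: 13--30.

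Jin, T., Yang, Y., Tang, J., Xiao, X. and Xu, P. (2023). Optimal batched best arm identification. arXiv:2310.14129.

Krengel, U. (1978). On the speed of convergence in the ergodic theorem. \emph{Monatshefte f\"ur Mathematik} 86: 3--6.

Lorden, G. (1983). Asymptotic efficiency of three-stage hypothesis tests. \emph{Annals of Statistics} 11: 129--140.

Ram, A. and Ramdas, A. (2026a). The optimal betting wealth growth rate. arXiv:2604.25280.

Ram, A. and Ramdas, A. (2026b). Power one sequential tests exist for weakly compact $\mathcal P$ against $\mathcal P^c$. arXiv:2604.03218.

Ramdas, A. (2026). A complete characterization of sequential testability and change detectability in i.i.d.\ models. arXiv:2609.05752.

Sethi, A., Sagar, K. S., Agrawal, S., Basu, D. and Karthik, P. N. (2026). Asymptotically optimal sequential testing with Markovian data. arXiv:2602.17587.

Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Annals of Mathematical Statistics} 16: 243--258.

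Walters, P. (1982). \emph{An Introduction to Ergodic Theory}. New York: Springer.

Xing, Y. and Fellouris, G. (2022a). 3-stage and 4-stage tests with deterministic stage sizes and non-iid data. arXiv:2206.09433.

Xing, Y. and Fellouris, G. (2022b). Signal recovery with multistage tests and without sparsity constraints. arXiv:2211.02764.

\endgroup

\end{document}
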